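# On Competitive Prediction from Delayed or Noisy Observations and its Relation to Schur Interpolation

Claude

*Autonomous unpublished manuscript*

## Abstract

The competitive predictability of a process at rate $R$ is the least expected loss attainable by the best, in hindsight, of $e^{nR}$ predictors. It is also the distortion-rate function of source coding with feedforward. For Gaussian sources with memory, it has been known when the predictors see the source exactly and without delay, and when they see nothing. We determine it for a stationary Gaussian target with any spectral density and any purely nondeterministic, jointly Gaussian observation process. The effect of $R$ nats of hindsight is to multiply the shaping filter of the target by a contractive filter $S$, chosen optimally subject to $\det S_0\ge e^{-R}$. Wiener's formula and Kolmogorov's reverse water-filling are special cases.

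For prediction $k$ steps ahead, that is, for feedforward with delay $k$, the formula is a convex program in $k$ variables. Above an explicit critical rate the delay costs nothing. Below it, the optimal $S$ is a Blaschke product obeying a water-filling law at complex frequencies, and time-invariant linear prediction followed by coding of the errors is strictly suboptimal. An explicit predictor set comes within $O(1/n)$ of the optimum. We also find the exact error exponent, and the exact minimax loss for arbitrarily varying innovations of bounded energy, at every delay and rate.

**Index Terms:** Blaschke products, competitive prediction, delayed side information, error exponents, feedforward, rate-distortion theory, Wiener filtering.

## 1 Introduction

The choice of a class of experts raises a question that precedes any regret bound: if the class may have $e^{nR}$ members, how small can the loss of its best member be made? Weissman and Merhav [21] called the answer the *competitive predictability* of the source at rate $R$. Naming the best member takes $nR$ nats. The same quantity is therefore the distortion-rate function of a code whose decoder watches the source unfold, a problem now known as source coding with feedforward.

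For a stationary Gaussian source under squared error, the value found in [21] is $\sigma^2e^{-2R}$, where $\sigma^2$ is the one-step prediction error. It meets the Shannon lower bound, and it is attained by adding the words of a rate-distortion codebook to the Wiener predictor. That paper also treats error exponents and arbitrarily varying innovations. It ends by asking how generally its lower bound and its codebook construction are optimal.

The Gaussian solution in [21] needs each sample to be observed exactly, and before the next one is predicted. At the other extreme, with no observations, the answer is Kolmogorov's reverse water-filling [7]. Between these extremes lie multi-step forecasting and estimation from noisy data. Martinian and Wornell [8] proposed studying source memory, longer delays and imperfect observations. Venkataramanan and Pradhan [19] characterized the rate at any delay by a limit of directed informations over growing blocks, and evaluated it for Gauss–Markov sources at delay one [20]. Naiss and Permuter [12] gave algorithms for the finite-block expressions. Simeone and Permuter [16] solved a lossy hidden Markov problem at delays zero and one, with an achievable rate for longer delays. We know of no earlier determination of the whole curve even for a Gauss–Markov source at delay two.

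This paper solves the quadratic Gaussian problem for general observations. The simplest case is the following. Let $X_t=\sum_{j\ge0}h_jW_{t-j}$ be the Wold representation of a scalar source, and let $H(z)=\sum h_jz^j$. The competitive predictability $k$ steps ahead is

$$
D_k(R)=\min\Big\{\sum_{j<k}(HS)_j^2:\ S\text{ analytic in the unit disc},\ |S|\le1,\ S(0)=e^{-R}\Big\},\tag{1}
$$

where $(HS)_j$ is the $j$th Taylor coefficient of $HS$. We characterize the minimizer and turn it into an explicit predictor set. The error exponent and the worst-case loss are then obtained by optimizing two other functionals over the same class of functions $S$.

Several of our tools have precedents. For white sources, Pradhan [13] dualized the Schalkwijk–Kailath scheme [14] by quantizing one linear functional of the data (see also [10]). Our explicit construction is a multidimensional version of his. Averaging a finite-block solution to make it stationary, and optimality conditions involving Blaschke products, appear in Kim's work on Gaussian feedback capacity [6]. Schur interpolation is applied to that channel problem in [17]. The converse for the exponent uses Marton's change of measure [9], and the integral in the exponent is familiar from minimum-entropy control [11].

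Section 2 collects notation and classical facts. Section 3 states and discusses the results for a known source, and Section 4 does so for arbitrarily varying innovations. The proofs occupy Sections 5 and 6 and the Appendix. Section 7 lists what remains open.

## 2 Notation, Conventions, and Preliminaries

Logarithms are natural, and $\int$ denotes the average over the unit circle. We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm. All functions $g(z)=\sum g_jz^j$ on the circle have real coefficients, and $z$ acts on sequences as the unit delay. Put $\|g\|_2^2=\sum|g_j|^2$ and, for scalar functions, $g^*(z)=g(1/z)$ and $\langle g,h\rangle=\int gh^*$.

The Hardy spaces $\mathcal H^2$ and $\mathcal H^\infty$ consist of the square-integrable and the bounded functions with $g_j=0$ for $j<0$. For such $g$, let $[g]_k=\sum_{j<k}g_jz^j$, and let $T_k(g)$ be the $k\times k$ lower triangular matrix $(g_{i-j})$. Note that $T_k(gh)=T_k(g)T_k(h)$.

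A *Schur function* is a $g\in\mathcal H^\infty$ with $\|g\|_\infty\le1$. A *Blaschke product of degree* $\nu$ is a function $\pm z^\nu p^*/p$, where $p$ is a polynomial of degree at most $\nu$ with no zeros in the closed disc.

We use five classical facts. In them, $c$ is a polynomial of degree less than $k$.

**(F1)** (Carathéodory–Fejér, Schur [3, 15].) The minimum of $\|g\|_\infty$ over $g\in\mathcal H^\infty$ with $[g]_k=c$ is $\|T_k(c)\|$. The minimizer is unique, and is a multiple of a Blaschke product of degree less than $k$.

**(F2)** (Carathéodory [4].) Every Schur function shares its first $k$ coefficients with a Blaschke product of degree at most $k$.

**(F3)** (Lossless realization [18].) A Blaschke product $S$ of degree $\nu$ can be written as
$$
S(z)=s_0+z\,\mathbf c^T(I-zA)^{-1}\mathbf b,\qquad U=\begin{pmatrix}A&\mathbf b\\ \mathbf c^T&s_0\end{pmatrix}\text{ orthogonal}.
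$$
The eigenvalues of the $\nu\times\nu$ matrix $A$ are the zeros of $S$. Thus $|\det A|=|s_0|$, and $\|A^j\|$ decays exponentially.

**(F4)** (Szegő [5].) If $g>0$ is bounded above and away from zero, then $N^{-1}\log\det(g_{i-j})_{i,j\le N}$ is at least $\int\log g$, and converges to it.

**(F5)** (Schur, Boyd [15, 2].) Let $\Delta_j(c)=\det(I-T_j(c)^TT_j(c))$ and $\Delta_0=1$. The supremum of $\int\log(1-|g|^2)$ over Schur functions with $[g]_k=c$ is $\log(\Delta_k(c)/\Delta_{k-1}(c))$ if $\|T_k(c)\|<1$, and $-\infty$ otherwise.

## 3 Competitive Predictability of a Known Source

### A The Problem Defined

Let $W_t=(W'_t,W''_t)$, $t\in\mathbb Z$, be i.i.d. standard Gaussian vectors, with $W'_t\in\mathbb R^m$. Either part may be empty. The *target* is the vector process
$$
X_t=\sum_{j\in\mathbb Z}G_jW_{t-j},\qquad\|G\|_2<\infty.
$$
The *observations* $Z_t$ are jointly stationary with $W$, and $\{Z_s:s\le t\}$ has the same closed linear span as $\{W'_s:s\le t\}$.

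Every zero-mean, jointly stationary Gaussian pair $(X,Z)$ has this form, provided that $X$ has a spectral density and $Z$ is purely nondeterministic. One takes $W'$ to be the normalized innovation of $Z$, and $W''$ to be a white noise driving $X-\mathbb E[X|Z]$.

A predictor $F$ is a sequence of measurable functions $F_t$ of $\{Z_s:s<t\}$. Shifting the time index of $Z$ covers filtering and fixed-lag smoothing. For a finite set $\mathcal G$ of predictors, let
$$
L(\mathcal G)=\min_{F\in\mathcal G}\frac1n\sum_{t=1}^n|X_t-F_t|^2,\qquad V_n(R)=\inf_{|\mathcal G|\le e^{nR}}\mathbb EL(\mathcal G).
$$

Let $\mathcal S_R$ be the convex set of square matrix functions
$$
S=\begin{pmatrix}S^{11}&0\\S^{21}&S^{22}\end{pmatrix},
$$
partitioned like $W$, with the following properties:

- $\|S(z)\|\le1$ almost everywhere on the circle;
- the entries of $S^{11}$ and $S^{22}$ lie in $\mathcal H^\infty$;
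- the coefficient $S_0$ is lower triangular with positive diagonal, and $\det S_0\ge e^{-R}$.

Let $\Pi$ be the projection that deletes the positive powers of $z$ from the first $m$ columns of a matrix function. Thus $\Pi G$ describes the part of the target that the past observations do not determine. Finally, put
$$
\varepsilon_n(G)=\frac1n\sum_j\min(|j|,n)\,|G_j|^2,
$$
which tends to zero by dominated convergence.

### B Main Results

**Theorem 1** *For every $R\ge0$,*
$$
\lim_{n\to\infty}V_n(R)=D(R)\stackrel{\rm def}{=}\inf_{S\in\mathcal S_R}\|\Pi(GS)\|_2^2.\tag{2}
$$

*Lower bound: For every $n$, $V_n(R)\ge D(R)-\varepsilon_n(\Pi G)$.*

*Upper bound: $D(R)$ is approached by sets $\{F+y:y\in\mathcal C\}$, where $\mathcal C$ is a codebook of deterministic sequences and $F_t$ is linear in $Z_1,\dots,Z_{t-1}$.*

The remaining results concern the *$k$-step problem*. Here $X$ is a scalar Gaussian source with spectral density $f=|H|^2$, where $H$ is outer and $\sigma=h_0>0$. At time $t$ the predictor sees $\{X_s:s<t\}$ and forecasts $X_{t+k-1}$. Thus $W''$ is empty, $G=z^{1-k}H$, and $\mathcal S_R$ is the set of Schur functions with $S(0)\ge e^{-R}$.

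Let $\lambda_k$ be the least eigenvalue of $T_k(H)T_k(H)^T$, which is the covariance of $(X_1,\dots,X_k)$ given $\{X_s:s\le0\}$. Define the *critical rate* $R_k=\frac12\log(\sigma^2/\lambda_k)$.

**Theorem 2** *In the $k$-step problem the limit (2) equals $D_k(R)$ of (1), and the following hold.*

*(a) $D_k(R)$ is the minimum of $|T_k(H)s|^2$ over $s=(s_0,\dots,s_{k-1})$ with $s_0=e^{-R}$ and $\|T_k(s)\|\le1$.*

*(b) $D_k(R)\ge\sigma^2e^{-2R}$, with equality if and only if $R\ge R_k$.*

*(c) Let $S$ be a Blaschke product with $S(0)=e^{-R}$, and put $E=[HS]_k$. Then $S$ is a minimizer in (1) if there is a level $\theta$ such that*
$$
|E|^2\le\theta\ \text{ on the circle},\qquad E(z)E(1/z)=\theta\ \text{ at the zeros of }S,\tag{3}
$$
*the zeros being counted with multiplicity. Conversely, for $0<R<R_k$ the minimizer is unique, is a Blaschke product of degree between $1$ and $k-1$, and satisfies (3).*

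**Theorem 3** *In the $k$-step problem, $V_n(R)=D_k(R)+O(1/n)$. This is attained by the Wiener predictor together with copies of a single linear recursion that differ only in their initial state, a vector of dimension at most $k$.*

To state the error exponent, define
$$
\mathcal K_R=\{\Psi\in\mathcal H^\infty:\ [\Psi]_k=[HS]_k\text{ for some }S\in\mathcal S_R\},
$$
$$
\Lambda(\tau)=\inf_{\Psi\in\mathcal K_R}\int-\log(1-\tau|\Psi|^2),
$$
where the integrand is $+\infty$ wherever $\tau|\Psi|^2\ge1$. By (F5), this is again a problem in $k$ variables:
$$
\Lambda(\tau)=\inf\Big\{\log\frac{\Delta_{k-1}(\sqrt\tau HS)}{\Delta_k(\sqrt\tau HS)}:\ S\in\mathcal S_R,\ \tau\|T_k(HS)\|^2<1\Big\}.
$$

**Theorem 4** *In the $k$-step problem, for all $R\ge0$ and $d>0$,*
$$
\lim_{n\to\infty}-\frac1n\log\inf_{|\mathcal G|\le e^{nR}}\Pr(L(\mathcal G)>d)=\frac12\sup_{\tau\ge0}\,[\tau d-\Lambda(\tau)].\tag{4}
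$$

For $k=1$ and $d>D=\sigma^2e^{-2R}$, the right side is $\frac12[d/D-1-\log(d/D)]$, the Gaussian divergence identified in [21].

The one-step solution codes the errors of a time-invariant linear predictor. For a longer horizon this fails at every positive rate below $R_k$, however the predictor is tuned.

**Corollary 5** *Let $0<R<R_k$. The infimum, over all time-invariant linear $k$-step predictors of finite mean-square error, of the distortion-rate function of the error process at rate $R$ is strictly larger than $D_k(R)$.*

### C Proof Ideas

For the lower bound, reveal the index of the best predictor and recompute the innovations. The correlations between the old and new innovations form a triangular contraction. Its determinant is at least $e^{-nR}$, because the index carries at most $nR$ nats. Bessel's inequality bounds the loss from below by a convex function of this matrix, however nonlinear the predictors are. Averaging the matrix along its diagonals produces $S$.

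For the explicit construction, pass the innovations backward in time through the all-pass filter $S$. A forecaster who knew the final state of this backward pass could recover its output causally. To that forecaster, the source would look like $HS$ driven by an observed white noise. The recovery is unstable and expands state-space volume by $1/S(0)=e^R$ per step. Hence about $e^{nR}$ guesses of the state suffice.

### D Discussion of Results

Formula (2) contains three known answers. At $R=0$ the only admissible $S$ is the identity, which gives Wiener's error $\|\Pi G\|_2^2$. For a scalar source with no observations, one minimizes $\int f|S|^2$ subject to $|S|\le1$ and $\int\log|S|\ge-R$, which is reverse water-filling. For $k=1$, (1) gives $\sigma^2e^{-2R}$.

Condition (3) shows what becomes of water-filling at a finite delay. The error spectrum $|E|^2$ still stays below a water level. The rate, however, is spent at finitely many complex frequencies, namely the zeros $\alpha_i$ of $S$, with $R=\sum\log(1/|\alpha_i|)$. At each of them the analytically continued error spectrum meets the level.

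It was remarked in [21] that, above the rate $\frac12\log(\sigma^2/\operatorname{ess\,inf}f)$, codewords that ignore the past do as well as any predictors. Theorem 2(b) places this at the end of a sequence of thresholds. By (F1), $\lambda_k^{-1/2}=\|T_k(1/H)\|$ increases to $\sup_{|z|<1}|1/H|=(\operatorname{ess\,inf}f)^{-1/2}$. Thus $R_k$ increases from $R_1=0$ to that rate.

The two questions of [21] also have sharp answers in this setting. The Shannon lower bound is tight exactly when $R\ge R_k$. Sets induced by a codebook are always asymptotically optimal, by Theorem 1. For $0<R<R_k$, however, the underlying linear predictor cannot be a time-invariant one of finite error.

*Example 1. Any source, two steps ahead.* Put $r=e^{-R}$. The constraint $\|T_2(s)\|\le1$ reads $|s_1|\le1-r^2$. Hence, at all rates,
$$
D_2(R)=\sigma^2r^2+\big(|h_1|r-\sigma(1-r^2)\big)_+^2.\tag{5}
$$

*Example 2. The Gauss–Markov source, any horizon.* Let $h_j=\sigma\rho^j$ with $0<\rho<1$, and try $S=(r-z)/(1-rz)$. The coefficients of $E$ are
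$$
e_j=\sigma\rho^j\Big(r-(1-r^2)\sum_{i=1}^jr^{i-1}\rho^{-i}\Big),\qquad j<k.
$$
If $e_{k-1}\ge0$, which holds at all sufficiently small rates, then every $e_j$ is nonnegative. Cauchy–Schwarz then gives $|E|^2\le E(1)^2\le E(r)E(1/r)$ on the circle. So (3) holds, and $D_k(R)=\sum_{j<k}e_j^2$.

## 4 Universal Case: Arbitrarily Varying Innovations

We now drop the probabilistic model for the innovations. Put $N=n+k-1$ and let $x=T_N(H)w$, where $w\in\mathbb R^N$ is any sequence with $|w|^2\le n$. For $k\le t\le N$, a predictor forecasts $x_t$ from $x_1,\dots,x_{t-k}$. Write $L(\mathcal G,w)$ for the average of the $n$ squared errors of the best member of $\mathcal G$.

**Theorem 6** *For all $k\ge1$ and $R\ge0$,*
$$
\lim_{n\to\infty}\ \inf_{|\mathcal G|\le e^{nR}}\ \sup_{|w|^2\le n}L(\mathcal G,w)=\min_{S\in\mathcal S_R}\|T_k(HS)\|^2.\tag{6}
$$

By (F1), the right side is $\min_{\Psi\in\mathcal K_R}\|\Psi\|_\infty^2$, while $D_k(R)=\min_{\Psi\in\mathcal K_R}\|\Psi\|_2^2$. The mean, the large deviations and the worst case are thus all governed by one convex set $\mathcal K_R$ of attainable error filters.

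The proof also shows that (6) is the supremum of the competitive predictabilities of the sources driven by a stationary Gaussian $w$ of unit power. In the minimax sense, then, arbitrary sequences are no harder than the least favorable known source.

## 5 Proofs for a Known Source

### A Proof of Theorem 1

Index the scalar components of $W_1,\dots,W_n$ by pairs $\alpha=(t,i)$. Order them by listing the components of $W'_1,\dots,W'_n$ first and those of $W''_1,\dots,W''_n$ afterward, each list lexicographically. For $t\in\mathbb Z$, let $\mathcal U_t$ be the set of indices $(s,i)$ with $s\ge t$ or $i>m$. Its complement is an initial segment, consisting of the components observed before time $t$.

*Proof of the lower bound.* The part of the target given by $G-\Pi G$ is known to every predictor, and $\Pi((G-\Pi G)S)=0$ for $S\in\mathcal S_R$. We may therefore assume $G=\Pi G$.

Fix $\mathcal G$ with $|\mathcal G|\le e^{nR}$ and finite expected loss. Let $J$ be the index of its best member and $Y_t$ that member's prediction, which is square-integrable. Let $W^{\rm out}=\{W_s:s\notin[1,n]\}$, and let $\mathcal F_\alpha$ be generated by $J$, $W^{\rm out}$ and $W_{<\alpha}$. Define
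$$
\gamma_\alpha^2=\mathbb E\big(W_\alpha-\mathbb E[W_\alpha|\mathcal F_\alpha]\big)^2.
$$
The chain rule, independence, and the rate-distortion function of a standard Gaussian variable give
$$
nR\ge I(J;W_1,\dots,W_n|W^{\rm out})=\sum_\alpha I(W_\alpha;J,W^{\rm out},W_{<\alpha})\ge\sum_\alpha\log\frac1{\gamma_\alpha}.\tag{7}
$$
In particular $\gamma_\alpha>0$. Put $\eta_\alpha=(W_\alpha-\mathbb E[W_\alpha|\mathcal F_\alpha])/\gamma_\alpha$. These variables are orthonormal, being normalized martingale differences, and they are orthogonal to $W^{\rm out}$.

Let $M_{\alpha\beta}=\mathbb EW_\alpha\eta_\beta$. As a matrix of inner products between two orthonormal systems, $M$ is a contraction. It is lower triangular with diagonal $(\gamma_\alpha)$. Write $M_{us}=\mathbb EW_u\eta_s^T$ for its blocks indexed by time, and set
$$
S^{(s)}(z)=\sum_{u=1}^nM_{us}z^{u-s},\qquad S=\frac1n\sum_{s=1}^nS^{(s)}.
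$$
For $|z|=1$, $S(z)$ is the compression of $M$ by the isometry $v\mapsto n^{-1/2}(z^{-s}v)_{s\le n}$, so $\|S(z)\|\le1$. The triangularity of $M$ gives $S$ the required block structure. The arithmetic-geometric mean inequality and (7) give
$$
\det S_0\ge\prod_\alpha\gamma_\alpha^{1/n}\ge e^{-R}.
$$
Hence $S\in\mathcal S_R$.

The coefficient of $z^{t-s}$ in $GS^{(s)}$ is $\sum_uG_{t-u}M_{us}=\mathbb EX_t\eta_s^T$. By convexity,
$$
nD(R)\le\sum_{s=1}^n\|\Pi(GS^{(s)})\|_2^2=\sum_{t\in\mathbb Z}\ \sum_{\beta\in\mathcal U_t}|\mathbb EX_t\eta_\beta|^2.\tag{8}
$$
If $1\le t\le n$ and $\beta\in\mathcal U_t$, then $Y_t$ is $\mathcal F_\beta$-measurable, hence orthogonal to $\eta_\beta$. By Bessel's inequality, the inner sum in (8) is then at most $\mathbb E|X_t-Y_t|^2$. For the other $t$, the same inequality bounds it by $\sum_{u=1}^n|G_{t-u}|^2$, and these bounds add up to $n\varepsilon_n(G)$. Thus $D(R)\le\mathbb EL(\mathcal G)+\varepsilon_n(G)$. □

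*Proof of the upper bound.* Fix $S\in\mathcal S_R$ and a block length $\ell$, and use the ordering above with $\ell$ in place of $n$. The matrix $M=(S_{u-s})_{u,s\le\ell}$ is a lower triangular contraction with determinant $(\det S_0)^\ell$. We can therefore write
$$
(W_1,\dots,W_\ell)=\widehat W+M\eta,
$$
where $\eta\sim N(0,I)$ and $\widehat W\sim N(0,I-MM^T)$ are independent. The mutual information between $\widehat W$ and the block is $-\log\det M\le\ell R$.

Let $\bar X_t=\sum_{u=1}^\ell G_{t-u}W_u$. Since $M$ is triangular and invertible, the $\eta_\beta$ with $\beta\notin\mathcal U_t$ are linear functions of $\widehat W$ and $W'_1,\dots,W'_{t-1}$. Hence
$$
\bar X_t=F_t(W'_1,\dots,W'_{t-1})+B_t\widehat W+e_t,\tag{9}
$$
where $F_t$ and $B_t$ are linear and $e_t$ collects the terms in $\eta_\beta$, $\beta\in\mathcal U_t$.

The coefficient of $\eta_s$ in $\bar X_t$ is
$$
(GS)_{t-s}-\sum_{u\notin[1,\ell]}G_{t-u}S_{u-s}.
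$$
Convolution with $S$ is a contraction. The squared norms of the second term, summed over $s$ and over $1\le t\le\ell$, are therefore at most $\ell\varepsilon_\ell(G)$. Consequently
$$
\Big(\frac1\ell\sum_{t=1}^\ell\mathbb E|e_t|^2\Big)^{1/2}\le\|\Pi(GS)\|_2+\sqrt{\varepsilon_\ell(G)}.\tag{10}
$$

Now cut time into blocks of length $\ell$ and use $F$ in each block. The residual vectors $(\bar X_t-F_t)_t$ of different blocks are i.i.d. By (9), they have a test channel with information at most $\ell R$ and error $e$. The source coding theorem [1] provides codebooks of size at most $e^{nR}$ whose root-mean-square distortion is asymptotically at most the right side of (10).

The mean square of $X_t-\bar X_t$ over a block is $\varepsilon_\ell(G)$, and a final incomplete block is negligible. So
$$
\limsup_{n\to\infty}\sqrt{V_n(R)}\le\|\Pi(GS)\|_2+2\sqrt{\varepsilon_\ell(G)}.
$$
This bound is unaffected if $F$ uses $\mathbb E[W'_s|Z_1,\dots,Z_s]$ in place of $W'_s$, because the difference tends to zero in mean square as $s\to\infty$. Let $\ell\to\infty$ and optimize over $S$. □

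### B Proofs of Theorem 2 and Corollary 5

With $G=z^{1-k}H$, we have $\|\Pi(GS)\|_2=\|[HS]_k\|_2$. Scaling $S$ down shows that $S(0)=e^{-R}$ at the optimum. Together with (F1), this gives (1) and (a). The objective in (a) is strictly convex and the feasible set is compact and convex, so there is a unique optimal $s$.

The constant term of $E=[HS]_k$ is $\sigma e^{-R}$. This gives the inequality in (b), with equality exactly when $E$ can be made constant. That requires $T_k(s)=\sigma e^{-R}T_k(H)^{-1}$, which is a contraction if and only if $\sigma^2e^{-2R}\le\lambda_k$.

For (c), replace $H$ by $[H]_k$, which does not change the problem. Given a Blaschke product $S$ with $S(0)=e^{-R}$ and a number $\theta$, put
$$
\mu=\theta/S(0),\qquad a=\theta-EE^*,\qquad\Omega=S(\mu-HE^*)-a.
$$
Then $\Omega=(\mu S-\theta)-(HS-E)E^*$. Since $z^k$ divides $HS-E$, the function $\Omega$ is rational, is analytic in the closed disc, and vanishes at $0$. The zeros of $S$ are nonzero, so
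$$
a\text{ vanishes at the zeros of }S\iff\Omega\in zS\mathcal H^2.\tag{11}
$$

*Sufficiency.* Assume (3), so that $\mu>0$. By (11), $\mu-HE^*-aS^*=\Omega/S$ lies in $z\mathcal H^2$. Hence $\mu-H^*E-aS$ is orthogonal to $\mathcal H^2$. For any $\tilde S\in\mathcal S_R$, convexity gives
$$
\tfrac12\big(\|[H\tilde S]_k\|_2^2-\|E\|_2^2\big)\ge\langle H^*E,\tilde S-S\rangle=\mu\big(\tilde S(0)-S(0)\big)+\int a\,\big(1-\operatorname{Re}S^*\tilde S\big).
$$
Both terms on the right are nonnegative.

*Necessity.* Let $0<R<R_k$. If the optimal $s$ had $\|T_k(s)\|<1$, it would also be optimal without that constraint. Then $E$ would be constant, contrary to (b). So $\|T_k(s)\|=1$. By (F1), $S$ is unique and is a Blaschke product $\pm z^\nu p^*/p$ with $\nu<k$. Also $\nu\ge1$, because $0<S(0)<1$.

The function $1$ satisfies the constraint $S(0)\ge e^{-R}$ strictly. There is therefore a Lagrange multiplier $\mu\ge0$ with
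$$
\langle H^*E-\mu,\tilde S-S\rangle\ge0\quad\text{for every Schur function }\tilde S.\tag{12}
$$
Put $\theta=\mu S(0)$. We use two variations of $S$.

First take $\tilde S=Se^{-\epsilon\varphi}$, where $\varphi$ is a polynomial with $\operatorname{Re}\varphi\ge0$ on the circle, and let $\epsilon\downarrow0$. Since
$$
\langle E,HS\varphi\rangle=\langle E,E\varphi\rangle=\int|E|^2\operatorname{Re}\varphi,
$$
(12) gives $\int a\operatorname{Re}\varphi\ge0$. Here $\operatorname{Re}\varphi$ can be any nonnegative even trigonometric polynomial. Hence $a\ge0$ on the circle.

Next replace $p$ by $p+\epsilon\varphi$, where $\deg\varphi\le\nu$ and $\epsilon$ is small and of either sign. The derivative of the resulting Blaschke product at $\epsilon=0$ is $S(g^*-g)$, with $g=\varphi/p$. By (12),
$$
0=\langle\mu-H^*E,\,S(g^*-g)\rangle=\langle a+\Omega,\,g-g^*\rangle=\langle\Omega,g\rangle.
$$
The last step uses $a=a^*$ and $\Omega\in z\mathcal H^2$.

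The functions $g$ form a space of dimension $\nu+1$. They are orthogonal to $zS\mathcal H^2$, because $Sg^*=\pm z^\nu\varphi^*/p$ is analytic. As $zS\mathcal H^2$ has codimension $\nu+1$ in $\mathcal H^2$, they make up its orthogonal complement. Thus $\Omega\in zS\mathcal H^2$, and (11) completes the proof. □

*Proof of Corollary 5.* The error filter of such a predictor is some $\Phi\in\mathcal H^2$ with $[\Phi]_k=[H]_k$. Let $\theta$ be the water level of the spectrum $|\Phi|^2$ at rate $R$. Let $S$ be the outer function with $|S|^2=\min(1,\theta/|\Phi|^2)$ and $S(0)>0$. Then $S(0)=e^{-R}$, and the distortion-rate function equals
$$
\|\Phi S\|_2^2\ge\|[HS]_k\|_2^2\ge D_k(R).
$$
Suppose that these values approached $D_k(R)$. By Montel's theorem, a subsequence of the functions $S$ would converge to a minimizer in (1). Outer functions have no zeros in the disc, so by Hurwitz's theorem neither would the limit. This contradicts Theorem 2(c). □

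### C The Explicit Predictor Set and the Proof of Theorem 3

In the $k$-step problem, the innovations up to time $0$ are known and are independent of the later ones. They only shift the data by known amounts. From now on we set them to zero and use the notation of Section 4, with $w\sim N(0,I_N)$ in the stochastic setting. Filters act on sequences that vanish for $t\le0$.

Let $S$ be a Blaschke product of degree $\nu\ge1$ with $s_0=S(0)>0$, realized as in (F3). Let $\Psi\in\mathcal H^\infty$ satisfy $[\Psi]_k=[HS]_k$.

*The predictors.* For $u\in\mathbb R^\nu$, put $v_1=u$ and solve
$$
\begin{pmatrix}v_{t+1}\\w_t\end{pmatrix}=U\begin{pmatrix}v_t\\\eta^u_t\end{pmatrix},\qquad1\le t\le N,\tag{13}
$$
for $\eta^u_t$ and $v_{t+1}$. This is possible because $s_0\ne0$, and $\eta_t^u$ depends only on $u$ and $w_1,\dots,w_t$. With $y^u_t=\mathbf c^TA^{t-1}u$, we have $w=y^u+S\eta^u$, and so $x=Hy^u+HS\eta^u$.

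Let $F^u$ forecast $x_t$ by
$$
(Hy^u)_t+\big((HS-\Psi)\eta^u\big)_t.
$$
Since $z^k$ divides $HS-\Psi$, this uses only $x_1,\dots,x_{t-k}$. Its error is exactly $(\Psi\eta^u)_t$.

*The initial state.* Run (13) backward from $v_{N+1}=0$, using $U^{-1}=U^T$. This gives an initial state $v$ and a sequence $\eta=\eta^v$. Both are linear in $w$, and orthogonality gives
$$
|v|^2+|\eta|^2=|w|^2.\tag{14}
$$
The difference of two solutions of (13) solves it with $w=0$. Therefore, with $\delta=(A^T)^{-N}(u-v)$,
$$
\eta^u_t-\eta_t=\mathbf b^T(A^T)^{N-t}\delta,\qquad|\eta^u-\eta|\le|\delta|.\tag{15}
$$

*Quantization.* Take $u$ in the lattice $\kappa(A^T)^N\mathbb Z^\nu$, by rounding the coordinates of $\kappa^{-1}(A^T)^{-N}v$. Then $|\delta|\le\kappa\sqrt\nu$. The rounding cells have volume $\kappa^\nu s_0^N$ and diameter at most $\kappa\sqrt\nu\|A^N\|$. If this diameter is at most $\varrho$, the cells that meet the ball $|v|\le\varrho$ lie in $[-2\varrho,2\varrho]^\nu$. Their number is then at most
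$$
(4\varrho/\kappa)^\nu s_0^{-N}.\tag{16}
$$

*Proof of Theorem 3.* The lower bound follows from Theorem 1, since $\varepsilon_n(\Pi G)\le k\|[H]_k\|_2^2/n$. For the upper bound at $R=0$, use the Wiener predictor.

Let $R>0$. By (F2), choose a minimizer $S$ in (1) that is a Blaschke product of degree at most $k$, and take $\Psi=E=[HS]_k$. For each $j=1,\dots,n$, include the predictors counted in (16) with $\varrho=j$ and $\kappa=\kappa_0j^3$. For large $n$ the diameter condition holds for all these $j$. If the constant $\kappa_0$ is large enough, the total number is at most $e^{nR}/2$. Add the Wiener predictor.

On the event $|v|\le n$, some member has $|\delta|\le C(1+|v|)^3$. By (14), $v$ and $\eta$ are Gaussian with covariances at most $I$. So $\delta$ has a bounded second moment on this event, and $\mathbb E(E\eta)_t^2\le D_k(R)$. By (15) and the triangle inequality, for some $\gamma<1$ the event contributes at most
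$$
\sum_{t=k}^N\Big(\sqrt{D_k(R)}+C'\gamma^{N-t}\Big)^2=nD_k(R)+O(1)
$$
to the expected total loss.

The event $|v|>n$ has probability at most $\nu/n^2$. The normalized loss of the Wiener predictor has a bounded second moment. By Cauchy–Schwarz, this event adds $O(1/n)$ to $\mathbb EL(\mathcal G)$. □

The same construction gives a bound for individual sequences.

**Lemma 7** *Let $\Psi\in\mathcal K_R$ and $\epsilon,B>0$. For all large $n$, there are a set $\mathcal G$ with $|\mathcal G|\le e^{nR}$ and a matrix $K$ with $\|K\|\le1$ such that*
$$
\sqrt{L(\mathcal G,w)}\le n^{-1/2}\,|T_N(\Psi)Kw|+\epsilon\qquad\text{whenever }|w|^2\le Bn.
$$

*Proof.* Let $S\in\mathcal S_R$ correspond to $\Psi$. If $S(0)=1$, then $S=1$, and the single predictor $(H-\Psi)w$ has error $\Psi w$.

Otherwise, replace $S$ by $(1-\alpha)S+\alpha$ and $\Psi$ by $(1-\alpha)\Psi+\alpha[H]_k$. For small $\alpha>0$, this changes the claimed bound by less than $\epsilon/2$, whatever the contraction $K$ is. We may thus assume $e^{-R}<S(0)<1$, and by (F2) that $S$ is a Blaschke product.

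Use (16) with $\kappa=1$ and $\varrho=\sqrt{Bn}$. The number of predictors is at most $e^{nR}$ for large $n$. By (14), $|v|\le\varrho$ and $\eta=Kw$ for a contraction $K$. By (15), the error sequence of some member has norm at most $|T_N(\Psi)\eta|+\|\Psi\|_\infty\sqrt\nu$. □

### D Proof of Theorem 4

Let $\mathcal Q$ be the set of strictly positive even trigonometric polynomials. For $q\in\mathcal Q$, let $Q_q$ be the law of a stationary Gaussian sequence $w$ with spectral density $q$, and put
$$
D[q]=\inf_{\Psi\in\mathcal K_R}\int|\Psi|^2q,\qquad\mathcal I(q)=\frac12\int(q-1-\log q).
$$
The functional $\mathcal I$ is convex. The functional $D[\cdot]$ is concave and positively homogeneous, with $D[1]=D_k(R)>0$. Lemma 9 of the Appendix shows that
$$
\Lambda(\tau)=\sup_{q\in\mathcal Q}\big(\tau D[q]-2\mathcal I(q)\big).\tag{17}
$$

**Lemma 8** *If $d<D[q]$, there is a $c>0$ such that $Q_q(L(\mathcal G,w)>d)\ge c$ for all large $n$ and all $\mathcal G$ with $|\mathcal G|\le e^{nR}$.*

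*Proof.* We may assume $d\ge0$. Write $q=|\Phi|^2$, where $\Phi$ is a polynomial with no zeros in the closed disc. If $[\Psi]_k=[HS]_k$, then $\|\Psi\Phi\|_2\ge\|[H\Phi S]_k\|_2$, with equality for $\Psi=[H\Phi S]_k/\Phi$. Hence
$$
D[q]=\min_{S\in\mathcal S_R}\|[H\Phi S]_k\|_2^2.
$$
This is the value (2) when the observation is the stationary sequence $w$ and $G=z^{1-k}H\Phi$. By compactness it is right-continuous in $R$. Any predictor in our present setting yields one for that stationary problem with the same errors, by adding the known contribution of $\{w_s:s\le0\}$.

Add to $\mathcal G$ the predictor with error $[H]_kw$, and let $L'\le L(\mathcal G,w)$ be the resulting loss. Its second moment is bounded by a constant $C$. The lower bound of Theorem 1, at rate $R+n^{-1}\log2$, and Cauchy–Schwarz give
$$
D[q]-o(1)\le\mathbb EL'\le d+\sqrt{C\,Q_q(L'>d)}
$$
uniformly in $\mathcal G$. The claim follows. □

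*Proof of the upper bound on the exponent.* Consider the log-likelihood ratio of $Q_q$ to the standard Gaussian law on $\mathbb R^N$. By (F4), its mean under $Q_q$ is $N\mathcal I(q)+o(N)$. Its variance is $O(N)$, since the eigenvalues of the covariance matrix are bounded.

If $D[q]>d$, then Lemma 8, Chebyshev's inequality and a change of measure give
$$
\Pr(L(\mathcal G)>d)\ge\frac c2\,e^{-n(\mathcal I(q)+\epsilon)}
$$
for every $\epsilon>0$ and all large $n$. The upper limit in (4) is therefore at most
$$
\psi(d)=\inf\{\mathcal I(q):D[q]>d\}.
$$
The function $\psi$ is finite, convex and nondecreasing on $\mathbb R$. Let $\tau/2\ge0$ be a subgradient at $d$. For every $q$ and every $d'<D[q]$,
$$
2\mathcal I(q)\ge2\psi(d')\ge2\psi(d)+\tau(d'-d).
$$
Letting $d'\uparrow D[q]$ and using (17), we get $2\psi(d)\le\tau d-\Lambda(\tau)$.

*Proof of the lower bound on the exponent.* The term $\tau=0$ is trivial. Fix $\tau>0$ and $\Psi\in\mathcal K_R$ with
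$$
\xi=\int-\log(1-\tau|\Psi|^2)<\infty.
$$
Take $\mathcal G$ and $K$ from Lemma 7, with $\epsilon<\sqrt d$, and write $T=T_N(\Psi)$.

The matrix $T^TT$ is dominated by the Toeplitz matrix of $|\Psi|^2$. For $0<\tau'<\tau$, this and (F4) give
$$
\mathbb Ee^{\tau'|TKw|^2/2}=\det(I-\tau'TKK^TT^T)^{-1/2}\le\det(I-\tau'T^TT)^{-1/2}\le e^{N\xi/2}.
$$
By Markov's inequality,
$$
\Pr(L(\mathcal G)>d)\le\Pr(|w|^2>Bn)+\exp\Big\{-\tfrac12\big[\tau'n(\sqrt d-\epsilon)^2-N\xi\big]\Big\}.
$$
The exponent of the first term tends to infinity with $B$. Let $n\to\infty$, and then $B\to\infty$, $\epsilon\to0$ and $\tau'\to\tau$. The lower limit in (4) is at least $\frac12(\tau d-\xi)$. Optimizing over $\Psi$ and $\tau$ completes the proof. □

## 6 Proof of the Result in the Universal Setting

Let $\Gamma$ be the right side of (6). By (F1), $\Gamma=\min_{\Psi\in\mathcal K_R}\|\Psi\|_\infty^2$. Lemma 7, applied to a minimizer with $B=1$, shows that the upper limit in (6) is at most $\Gamma$.

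For the converse, let
$$
\Gamma'=\sup\Big\{D[q]:q\in\mathcal Q,\ \int q=1\Big\}.
$$
Given $d<\Gamma'$, homogeneity provides a $q$ with $\int q<1$ and $D[q]>d$. Under $Q_q$, the event $|w|^2\le n$ has probability tending to one. By Lemma 8, for large $n$ every admissible $\mathcal G$ has loss greater than $d$ at some $w$ in this event. The lower limit in (6) is thus at least $\Gamma'$.

It remains to show that $\Gamma'\ge\Gamma$. Let $0<\tau<1/\Gamma'$. Since $D[q]\le\Gamma'\int q$, (17) gives
$$
\Lambda(\tau)\le\sup_{y>0}\big[(\tau\Gamma'-1)y+1+\log y\big]<\infty.
$$
Some $\Psi\in\mathcal K_R$ therefore has $\tau\|\Psi\|_\infty^2\le1$, so $\tau\Gamma\le1$. Letting $\tau\uparrow1/\Gamma'$ proves Theorem 6. □

## 7 Future Directions

Theorem 1 covers vector targets and noisy observations, but we have determined the error exponent and the worst-case loss only for the scalar $k$-step problem. Lemma 8 uses the commutativity of scalar filters, and Lemma 7 uses the fact that every innovation is eventually observed. It would be interesting to know whether the matrix analogues of (4) and (6) hold in the generality of Theorem 1.

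Our converse also relies on the quadratic loss. For finite-alphabet Markov sources and $k\ge2$, we do not know what should replace the Schur class. An answer valid for all $k$ would bear on the ordinary rate-distortion function of such sources.

## Appendix

### A A Minimax Lemma

**Lemma 9** *Identity (17) holds for every $\tau\ge0$.*

*Proof.* Both sides vanish at $\tau=0$, so let $\tau>0$. Define $\bar{\mathcal K}$ like $\mathcal K_R$, with $\mathcal H^2$ in place of $\mathcal H^\infty$. It is a closed convex subset of $\mathcal H^2$. Put
$$
\phi(\Psi,q)=\int\big(\tau|\Psi|^2q-q+1+\log q\big).
$$
This is convex and continuous in $\Psi$, and concave in $q$.

The pointwise supremum of the integrand over $q>0$ is $-\log(1-\tau|\Psi|^2)$. The pointwise maximizer over $[1,B]$ is the bounded almost-everywhere limit of its Fejér means, which lie in $\mathcal Q$. Dominated convergence, followed by monotone convergence as $B\to\infty$, gives
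$$
\sup_{q\in\mathcal Q}\phi(\Psi,q)=\int-\log(1-\tau|\Psi|^2).\tag{A.1}
$$
The right side of (17) is $\omega=\sup_q\inf_{\Psi\in\mathcal K_R}\phi(\Psi,q)$. By (A.1), $\omega\le\Lambda(\tau)$.

For the reverse inequality, assume $\omega<\infty$. The sets
$$
C(q,\epsilon)=\{\Psi\in\bar{\mathcal K}:\phi(\Psi,q)\le\omega+\epsilon\},\qquad q\in\mathcal Q,\ \epsilon>0,
$$
are closed and convex, hence weakly closed. The set $C(1,1)$ is bounded, hence weakly compact.

Suppose that $C(q_1,\epsilon),\dots,C(q_j,\epsilon)$ had empty intersection. Then the convex set of vectors dominating some $(\phi(\Psi,q_i))_{i\le j}$ would be disjoint from $(-\infty,\omega+\epsilon]^j$. Separation would give probability weights $\pi_i$ with $\sum_i\pi_i\phi(\Psi,q_i)\ge\omega+\epsilon$ for all $\Psi\in\bar{\mathcal K}$. By concavity, $\phi(\Psi,\sum_i\pi_iq_i)\ge\omega+\epsilon$ for all such $\Psi$, contradicting the definition of $\omega$.

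By compactness, some $\Psi$ lies in all the sets $C(q,\epsilon)$. By (A.1), it satisfies $\int-\log(1-\tau|\Psi|^2)\le\omega$. In particular it is bounded, so it belongs to $\mathcal K_R$, and $\Lambda(\tau)\le\omega$. □
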